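# Beyond 1 − 1/e for the Maximum Target Coverage Problem in Mobile Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of moving sensors in the plane, each within its own distance limit, so that their sensing disks cover as many targets as possible. Liang, Shen and Chen obtained the approximation ratio $1-1/e=0.63212\ldots$ by rounding a linear program. We show that no better ratio can be proved against that program. We then give a deterministic polynomial-time algorithm with ratio $0.6326$. The gain is small, but it holds for every instance and respects every distance limit, so $1-1/e$ is not the approximation threshold of the problem. We also prove two larger guarantees under extra conditions, for any fixed $\varepsilon>0$. If a sensing disk can contain only a bounded number of targets, the ratio is $2/3-\varepsilon$. If a sensor with limit $d_i$ and sensing radius $r$ may travel an extra distance $\varepsilon\max\{d_i,r\}$, a $1-\varepsilon$ fraction of the original optimum can be covered.

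**Keywords:** approximation algorithm; local search; mobile sensors; target coverage; wireless sensor network

## 1. Introduction

A wireless sensor network is often deployed to watch a finite set of points, called targets. Mobile sensors can correct a poor initial deployment, but their batteries restrict how far they can travel. Liang, Shen and Chen [1] modelled this situation as the Maximum Target Coverage with Limited Mobility (MTCLM) problem. They proved it NP-hard, and their main result (Theorems 2 and 3 of [1]) is a $(1-1/e)$-approximation algorithm.

Their analysis applies to arbitrary set systems, for which $1-1/e$ is optimal unless P = NP [2]. A better ratio must therefore use the geometry of disks. Geometry is known to help when the only constraint is the number of disks, or their total cost. In MTCLM, however, each sensor has a constraint of its own. A sensor called into one area leaves a gap in another, possibly far away.

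In this paper we overcome this difficulty by a local search with large moves. One sensor is relocated, and a linear program then decides how all the others respond. Our contributions are as follows.

1. We show that the integrality gap of the relaxation in [1] tends to $1-1/e$, even for collinear targets and equal distance limits (Theorem 1).
2. As our main result, we give a deterministic polynomial-time $0.6326$-approximation algorithm for all MTCLM instances (Theorem 2).
3. We obtain the ratio $2/3-\varepsilon$ when each sensing disk contains a bounded number of targets (Theorem 3). We obtain $1-\varepsilon$ when each limit $d_i$ may be exceeded by $\varepsilon\max\{d_i,r\}$ (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the problem and examines its linear relaxation. Section 4 presents and analyzes the algorithms, and Section 5 concludes.

## 2. Related Works

The network model is due to Liao et al. [3], who sought to cover all targets with minimum total movement. Chen et al. [4] gave a polynomial-time approximation scheme (PTAS) for that objective when the sensors start from base stations with unlimited supply. Nguyen et al. [5] maximized covered weight under a connectivity requirement, without distance limits. For MTCLM itself, we know of no earlier ratio above $1-1/e$.

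MTCLM is a case of maximum coverage with group budgets [6], that is, under a partition matroid. The ratio $1-1/e$ for this problem can be obtained by pipage rounding [7], by the continuous greedy algorithm [8], or by the non-oblivious local search of Filmus and Ward [9].

For disks under a cardinality constraint, approximation schemes were given by Jin et al. [10] for equal radii and by Chaplick et al. [11] in greater generality. The work closest to ours is that of Bhore, Chan and Manurangsi [12]. They beat $1-1/e$ by a small unspecified constant for disks and many other shapes, under a single cardinality or budget constraint. These results do not cover one constraint per sensor. Moreover, the cardinality result of [12] is relative to the standard linear program, and Theorem 1 shows that such a result is impossible for MTCLM.

We borrow several ideas. A potential that rewards repeated coverage comes from [9]. Comparing a local and a global optimum through a planar graph comes from Mustafa and Ray [13] and Chan and Har-Peled [14]. The sparsity of pairs of disks that alone cover a point is also the property used in [12]. Our subroutine adapts the rounding of [1]. What we add is the combination of a forced move with a damped linear-programming response, and its analysis. Theorems 3 and 4 use shifted grids [15] and shifted quadtrees [16]. A gap of $1-1/e$ on tree-shaped instances is also known for the firefighter problem [17].

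## 3. Preliminary and Problem Statement

### 3.1. Network Model and Problem Definition

There is a set $\mathcal T$ of $N$ targets in the plane, and there are $M$ sensors. Sensor $i$ starts at $s_i$ and may stop anywhere within distance $d_i$ of it. It then covers the targets within distance $r$ of its final position. All input numbers are rational.

**Definition 1** (MTCLM [1])**.** *Choose a final position for every sensor, within its distance limit, so that the number of covered targets is maximized.*

Only $O(N^2)$ positions per sensor matter. The positions from which sensor $i$ covers a given set of targets form an intersection of disks. If this intersection is nonempty, its lowest point is the lowest point of one disk or a common point of two distinct boundary circles. We enumerate these points for the disk of radius $d_i$ about $s_i$ and the disks of radius $r$ about the targets, and keep the reachable ones. Let $\mathcal F_i$ be the list of target sets covered from them. Every set that sensor $i$ can cover is contained in a member of $\mathcal F_i$.

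A *placement* is a tuple $A=(A_1,\dots,A_M)$ with $A_i\in\mathcal F_i$. The *depth* of a target in $A$ is the number of indices $i$ for which $A_i$ contains it. Table 1 lists the remaining notation.

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| $\operatorname{cov}(A)$, $f(A)$ | the set $\bigcup_iA_i$ and its size |
| $A[j\leftarrow U]$ | the placement $A$ with $A_j$ replaced by $U$ |
| $O$, $\mathrm{OPT}$ | a fixed optimal placement and $f(O)$ |
| $C_1,\dots,C_M$ | a fixed partition of $\operatorname{cov}(O)$ with $C_i\subseteq O_i$; parts may be empty |

### 3.2. Limit of the Linear Relaxation

The relaxation used in [1] maximizes $\sum_t y_t$ subject to

$$
z_i:=\sum_{U\in\mathcal F_i}x_{iU}\le1,\qquad y_t\le\sum_i\sum_{U\in\mathcal F_i:\,t\in U}x_{iU},\qquad x_{iU}\ge0,\qquad 0\le y_t\le1. \tag{1}
$$

**Theorem 1.** *For every integer $K\ge2$, there is an MTCLM instance with collinear targets and equal distance limits in which the relaxation has value $N$ and $\mathrm{OPT}\le(1-(1-1/K)^K)N$.*

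**Proof.** Take a complete $K$-ary tree of height $K$. Its $N=K^K$ leaves are the targets, and each internal node has one sensor. Let $r=1$ and $R=200K^2$, and let every distance limit be $R-1$.

We place the nodes on the horizontal axis, using widths $1=w_0>w_1>\cdots$. Consider a node $v$ at level $\ell$ with abscissa $c$. Its children have abscissas $c+jw_\ell/(2K)$ for $0\le j<K$, and its sensor starts at $(c,-\sqrt{R^2-w_\ell^2})$. The possible sensing disks of this sensor are the unit disks inside the disk $D$ of radius $R$ about its start.

Each child lies in the interior of $D$. We can therefore choose $w_{\ell+1}\le w_\ell/(10K)$ so small that, for any one child, the sensor can cover all points within $w_{\ell+1}$ of it. The leaves below a child lie at most $w_{\ell+1}$ to its right, so the sensor can cover all of them.

Leaves below different children of $v$ are at least $2w_\ell/(5K)$ apart. The disk $D$ rises at most $w_\ell^2/R$ above the axis, so a unit disk inside $D$ meets the axis in length at most $w_\ell\sqrt{8/R}=w_\ell/(5K)$. Thus the sensor serves at most one child. Also, $D$ meets the axis in $[c-w_\ell,c+w_\ell]$. There is a leaf below $v$ at $c$, so the leaves not below $v$ are at least $4w_\ell$ from $c$ and are out of reach.

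In the relaxation, give weight $1/K$ to each child of each node. Every leaf then receives total weight 1. In a placement, each internal node has at least $K-1$ children that its sensor does not serve. Descending through such children leads to at least $(K-1)^K$ uncovered leaves. $\square$

## 4. Algorithms

Section 4.1 develops a subroutine, and Section 4.2 uses it to prove the main result. Sections 4.3 and 4.4 give the two conditional guarantees.

### 4.1. Response Algorithm

Let $\theta=1/40$, and set

$$
(\delta_0,\dots,\delta_6)=(100000,\ 40648,\ 24733,\ 17457,\ 13060,\ 8700,\ 4350),\qquad \delta_k=0\quad(k\ge7).
$$

These numbers are tuned to the inequalities in Table 2 below. Their differences $g_k=\delta_k-\delta_{k+1}$ are

$$
59352,\ 15915,\ 7276,\ 4397,\ 4360,\ 4350,\ 4350,\ 0,\ 0,\dots,
$$

which are nonnegative and nonincreasing. Put $\varphi(k)=\delta_0+\dots+\delta_{k-1}$, with $\varphi(0)=0$. The function $\varphi$ is nondecreasing and concave, and its maximum is $\varphi(7)=208948$. A placement $A$ with depths $a_t$ has *potential*

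$$
\Phi(A)=\sum_{t\in\mathcal T}\varphi(a_t).
$$

A single sensor arriving at a target of depth $k$ gains $\delta_k$, and a single sensor leaving it loses $\delta_{k-1}$. When many sensors move together, we use the more cautious values

$$
\alpha_k=\Big(1-\frac\theta2\Big)\delta_k+\frac\theta2\,\delta_{k+1}\quad(k\ge0),\qquad
\beta_k=(1-\theta)\delta_{k-1}+\theta\,\frac{\varphi(k)}k\quad(k\ge1).
$$

Both sequences are nonincreasing, and they satisfy $0\le\alpha_k\le\delta_k$ and $\beta_k\ge\delta_{k-1}$. Let $\Lambda(A)$ be the value of the linear program

$$
\max\ \ \theta\Big(\sum_t\alpha_{a_t}y_t-\sum_i z_i\sum_{t\in A_i}\beta_{a_t}\Big)\qquad\text{subject to (1)}. \tag{2}
$$

The zero solution shows that $\Lambda(A)\ge0$.

> **Algorithm 1: RESPOND($A$).**
>
> 1. Compute an optimal solution $(x,y)$ of (2).
> 2. Consider the following experiment. Independently for each $i$, sensor $i$ is *reassigned* to $U\in\mathcal F_i$ with probability $\theta x_{iU}$. With the remaining probability it keeps $A_i$.
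> 3. For $i=1,\dots,M$, fix an outcome for sensor $i$ that maximizes the conditional expectation of $\Phi$.
> 4. Return the resulting placement.

**Lemma 1.** *Algorithm 1 runs in deterministic polynomial time and returns a placement of potential at least $\Phi(A)+\Lambda(A)$.*

**Proof.** Fix a target $t$ and write $a=a_t$. Among the reassigned sensors, let $n$ be the number whose new set contains $t$, and $m\le a$ the number whose old set contains $t$. The new depth is $a+n-m$. By concavity,

$$
\varphi(a+n-m)-\varphi(a)\ge[\varphi(a+n)-\varphi(a)]-[\varphi(a)-\varphi(a-m)]. \tag{3}
$$

We bound the expectations of the two brackets separately.

*Arrivals.* The variable $n$ is a sum of independent indicators, and its mean is at least $\theta y_t$. Thin these indicators independently to obtain $n'\le n$ with mean exactly $\theta y_t$. Then $\mathbb E\binom{n'}2\le(\theta y_t)^2/2\le\theta^2y_t/2$. Since $\delta_{a+s}\ge\delta_a-sg_a$,

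$$
\mathbb E[\varphi(a+n)-\varphi(a)]\ge\mathbb E\Big[n'\delta_a-\binom{n'}2g_a\Big]\ge\theta\alpha_ay_t. \tag{4}
$$

*Departures.* There is no loss if $a=0$. For $a\ge1$, put $S=\sum_{i:\,t\in A_i}z_i$, so that $\mathbb Em=\theta S$. We claim that

$$
\mathbb E[\varphi(a)-\varphi(a-m)]\le\theta\beta_aS. \tag{5}
$$

This is an equality if $a=1$. For $a\ge2$, write

$$
\varphi(a)-\varphi(a-m)=m\delta_{a-1}+h(m),\qquad h(m)=\sum_{s=1}^{m-1}(\delta_{a-1-s}-\delta_{a-1}).
$$

As $g$ is nonincreasing, the quotient $(\delta_{a-1-s}-\delta_{a-1})/s$ is nondecreasing in $s$. For $m\ge2$, the ratio $h(m)/\binom m2$ is the average of the first $m-1$ quotients with weights $s$, so it is nondecreasing in $m$. Hence $h(m)\le h(a)\binom m2/\binom a2$ for $0\le m\le a$.

Using $z_iz_{i'}\le(z_i+z_{i'})/2$, we get $\mathbb E\binom m2\le\theta^2(a-1)S/2$. The expected loss is therefore at most $\theta S(\delta_{a-1}+\theta h(a)/a)$. This equals $\theta\beta_aS$, because $h(a)=\varphi(a)-a\delta_{a-1}$.

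Summing (3)–(5) over the targets shows that the expected potential is at least $\Phi(A)+\Lambda(A)$. Step 3 never decreases the conditional expectation. Each new depth is a sum of independent indicators, one per sensor, so its conditional distribution can be computed exactly by repeated convolution. All steps thus take polynomial time. $\square$

### 4.2. Local Search Algorithm

Relocating one sensor may create small profitable moves for many others. There can be too many of these to enumerate their combinations, so we let Algorithm 1 find them.

> **Algorithm 2: MTCLM_RESPONSE.**
>
> 1. Let $L$ be any placement.
> 2. While some sensor $j$ and some $U\in\mathcal F_j$ satisfy $\Phi(\mathrm{RESPOND}(L[j\leftarrow U]))>\Phi(L)$, replace $L$ by $\mathrm{RESPOND}(L[j\leftarrow U])$.
> 3. Return $L$.

The analysis uses geometry only through the next lemma.

**Lemma 2.** *For any two placements $L$ and $O$, there is a directed graph on the sensors with these properties.*

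*(a) It has no loops, and at most one arc joins any two sensors.*

*(b) Every out-degree is at most 4.*

*(c) If $u\ne v$ and some target of $O_u\cap L_v$ has depth 1 in both placements, then $u\to v$ or $v\to u$ is an arc.*

**Proof.** Consider the $2M$ sensing disks of the two placements. Enlarge their common radius slightly, and then perturb their centres so that they are distinct and no three are collinear. This can be done without changing which targets lie in which disks.

Join the centres for $O_u$ and $L_v$ by a segment whenever some target, called a witness, lies in exactly these two disks. Suppose two segments have four distinct endpoints, and let $t,t'$ be their witnesses. The affine function $x\mapsto\|x-t\|^2-\|x-t'\|^2$ is negative at both ends of the first segment and positive at both ends of the second. So the segments are disjoint, and we have drawn a planar bipartite graph.

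Every subgraph of it with $n$ vertices has at most $2n$ edges. By Hall's theorem, we can assign each edge to one of its endpoints so that no vertex receives more than two edges. Direct each edge away from that endpoint. Now identify the two vertices belonging to each sensor, delete loops, and keep one arc for each adjacent pair. $\square$

**Theorem 2.** *Algorithm 2 is a deterministic polynomial-time $0.6326$-approximation algorithm for the MTCLM problem.*

**Proof.** The potential is an integer between $0$ and $208948N$. Hence there are $O(N)$ iterations, each with $O(MN^2)$ calls to Algorithm 1.

Let $L$ be the output and $k_t$ the depth of $t$ in $L$. Put $L^j=L[j\leftarrow O_j]$, and let $k_t^j$ be the depth of $t$ in $L^j$. Lemma 1 and the stopping rule give

$$
\Phi(L^j)-\Phi(L)+\Lambda(L^j)\le0\qquad\text{for every }j. \tag{6}
$$

*Step 1: the forced moves.* Define

$$
\gamma_i=\sum_{t\in C_i}\delta_{k_t}-\sum_{t\in L_i}\delta_{k_t-1},\qquad
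\gamma_i'=\sum_{t\in C_i}\alpha_{k_t}-\sum_{t\in L_i}\beta_{k_t}.
$$

Moving sensor $j$ gains $\delta_{k_t}$ on each target of $O_j\setminus L_j$ and loses $\delta_{k_t-1}$ on each target of $L_j\setminus O_j$. Therefore

$$
\Phi(L^j)-\Phi(L)=\gamma_j+X_j,\qquad
X_j=\sum_{t\in O_j\setminus C_j}\delta_{k_t}+\sum_{t\in O_j\cap L_j}g_{k_t-1}\ge0. \tag{7}
$$

Since $\Lambda(L^j)\ge0$, it follows from (6) that

$$
\gamma_j'\le\gamma_j\le0\qquad\text{for every }j. \tag{8}
$$

*Step 2: the responses.* Take the directed graph of Lemma 2, and fix $j$. For every arc $i\to j$, set $x_{iO_i}=1$ and set $y_t=1$ on $C_i$. Set all other variables to zero. This solution satisfies (1). The sets $C_i$ are disjoint, and $L_i^j=L_i$ because $i\ne j$. Evaluating (2) gives

$$
\Lambda(L^j)\ge\theta\sum_{i:\,i\to j}(\gamma_i'+H_{ij}),\qquad
H_{ij}=\sum_{t\in C_i}(\alpha_{k_t^j}-\alpha_{k_t})+\sum_{t\in L_i}(\beta_{k_t}-\beta_{k_t^j}).
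$$

Now sum (6) over $j$. Each $\gamma_i'$ appears at most four times and is nonpositive by (8). Hence

$$
0\ge\sum_i(\gamma_i+4\theta\gamma_i')+W,\qquad W=\sum_jX_j+\theta\sum_{i\to j}H_{ij}. \tag{9}
$$

*Step 3: the contribution of one target to $W$.* Fix $t$, write $k=k_t$, and let $W_t$ be the sum of the terms of $W$ that belong to $t$. Put

$$
\xi=\theta(\beta_1-\beta_2)=\theta(1-\theta/2)g_0,\qquad
\eta_k=\theta\binom k2(\beta_{k-1}-\beta_k)\quad(k\ge2),
$$

and let $\eta_0=\eta_1=0$. We claim that

$$
W_t\ge-\eta_k\ \text{ always},\qquad W_t\ge\xi\ \text{ if }k=1\text{ and }t\in\operatorname{cov}(O). \tag{10}
$$

As $\alpha$ and $\beta$ are nonincreasing, an arc $i\to j$ can produce a negative term in only two ways.

- *The target lies in $C_i$ and in $O_j\setminus L_j$.* The term is $-\theta(\alpha_k-\alpha_{k+1})\ge-\theta\delta_k$. For given $t$ and $j$, there is at most one such $i$. Also $t\notin C_j$, so $X_j$ contains the term $\delta_k$. Pairing these terms, every $j$ with $t\in O_j\setminus C_j$ leaves a surplus of at least $(1-\theta)\delta_k$.
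- *The target lies in $L_i$ and in $L_j\setminus O_j$.* Then $k\ge2$, and the term is $-\theta(\beta_{k-1}-\beta_k)$. By Lemma 2(a), at most $\binom k2$ arcs are of this kind.

This proves the first part of (10).

For the second part, let $k=1$ and $t\in C_u\cap L_v$. No term of the second kind occurs. If $t\in O_j$ for some $j\ne u$, the surplus $(1-\theta)\delta_1$ already exceeds $\xi$. Otherwise $t$ has depth 1 in both placements and has no negative terms. By Lemma 2(c), one of the following holds.

- If $u=v$, then $X_u$ contains the term $g_0\ge\xi$.
- If $u\to v$, then $k_t^v=0$. So $\theta H_{uv}$ contains $\theta(\alpha_0-\alpha_1)=\xi+\theta^2g_1/2\ge\xi$.
- If $v\to u$, then $k_t^u=2$. So $\theta H_{vu}$ contains $\theta(\beta_1-\beta_2)=\xi$.

This proves (10).

*Step 4: the ratio.* Substituting (10) into (9) and grouping by target, we obtain

$$
0\ge\sum_{t\in\operatorname{cov}(O)}P_{k_t}-\sum_{t\in\operatorname{cov}(L)}Q_{k_t}, \tag{11}
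$$

where

$$
P_k=\delta_k+4\theta\alpha_k+\xi\cdot\mathbf 1[k=1],\qquad Q_k=k\delta_{k-1}+4\theta k\beta_k+\eta_k.
$$

Table 2 gives these numbers, with $P_k$ rounded down and $Q_k$ rounded up. Its last row uses the identity $Q_k=\frac92\theta^2\varphi(7)$ for $k\ge9$.

**Table 2.** The coefficients in (11).

| $k$ | $P_k\ge$ | $Q_k\le$ | $Q_k-P_k\le$ |
|---|---|---|---|
| 0 | 109925.8 | – | – |
| 1 | 46158.1 | 110000.0 | 63841.9 |
| 2 | 27197.2 | 91039.3 | 63842.1 |
| 3 | 19197.2 | 83039.2 | 63842.0 |
| 4 | 14360.5 | 78192.8 | 63832.3 |
| 5 | 9564.5 | 73269.1 | 63704.6 |
| 6 | 4779.5 | 59442.8 | 54663.3 |
| 7 | 0 | 36223.7 | 36223.7 |
| 8 | 0 | 3556.6 | 3556.6 |
| $\ge9$ | 0 | 587.7 | 587.7 |

Let $p=109925.8$ and $q=63842.1$. A target covered only by $O$ contributes at least $p$ to the right side of (11). A target covered by both placements contributes at least $-q$. A target covered only by $L$ contributes at least $-(p+q)$. Hence $0\ge p\cdot\mathrm{OPT}-(p+q)f(L)$, and

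$$
f(L)\ge\frac{109925.8}{173767.9}\,\mathrm{OPT}\ge0.632601\cdot\mathrm{OPT}.\qquad\square
$$

### 4.3. Algorithm for Bounded Target Density

When targets are not too dense, few sensors are useful in any small area. Their joint moves can then be enumerated, which gives a larger gain.

> **Algorithm 3: MTCLM_SWAP($b$).**
>
> 1. Let $L$ be any placement.
> 2. While changing the sets of at most $b$ sensors increases $f(L)$, make such a change.
> 3. Return $L$.

**Theorem 3.** *Let $0<\varepsilon<1$, and suppose that no disk of radius $r$ contains more than $\kappa$ targets. Put $\lambda=\lceil2/\varepsilon\rceil$ and $b=2\kappa\lambda^2$. Then Algorithm 3 has approximation ratio $2/3-\varepsilon$ and examines $(MN)^{O(\kappa/\varepsilon^2)}$ placements.*

**Proof.** There are at most $N$ improvements, and each search examines $(MN)^{O(b)}$ placements.

Let $L$ be the output. Partition $\operatorname{cov}(L)$ into sets $B_i\subseteq L_i$, and put $u_i=|C_i\setminus\operatorname{cov}(L)|$. For a set $I$ of sensors, write $B_I=\bigcup_{i\in I}B_i$ and $C_I=\bigcup_{i\in I}C_i$. Moving the sensors of $I$ to their optimal positions leaves at least $(\operatorname{cov}(L)\setminus B_I)\cup C_I$ covered. So for $|I|\le b$,

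$$
0\ge\sum_{i\in I}(u_i-|B_i|)+|B_I\cap C_I|. \tag{12}
$$

In particular, $u_i\le|B_i|$ for every $i$.

Take a uniformly shifted square grid of side $\lambda r$. For a cell $Z$, let $I(Z)$ consist of the sensors $i$ with $\emptyset\ne B_i\subseteq Z$ or $\emptyset\ne C_i\subseteq Z$. A cell contains at most $\kappa\lambda^2$ targets, so $|I(Z)|\le b$. Each sensor belongs to at most two of the sets $I(Z)$.

A set of diameter at most $2r$ is cut by the grid with probability at most $4/\lambda$. Thus a target in $B_i\cap C_j$ belongs to $B_{I(Z)}\cap C_{I(Z)}$ for its own cell $Z$ with probability at least $1-8/\lambda$. Let $J=|\operatorname{cov}(L)\cap\operatorname{cov}(O)|\le f(L)$. Summing (12) over the cells and taking expectations gives

$$
0\ge2(\mathrm{OPT}-J-f(L))+(1-8/\lambda)J\ge2\,\mathrm{OPT}-(3+8/\lambda)f(L).
$$

Finally, $2/(3+8/\lambda)\ge2/3-\varepsilon$. $\square$

### 4.4. Algorithm for Relaxed Distance Limits

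We return to arbitrary target sets, but now allow a small overshoot of the distance limits. Scale so that $r=1$, fix $0<\varepsilon<1$, and put $D_i=\max\{d_i,1\}$. Fix an odd integer $K\ge4/\varepsilon$ and an integer $h$ with $2^h\ge16K/\varepsilon$. Let $\ell_0$ and $\ell_i$ be the least integers with $2^{\ell_0}>2K$ and $2^{\ell_i}>2KD_i$, and let $\ell^*=\max_i\ell_i$.

For a *shift* $j\in\{0,\dots,K-1\}$, consider the nested grids that have a vertex at $(j2^{\ell^*}/K,\ j2^{\ell^*}/K)$. A cell of level $\ell\le\ell^*$ is a half-open square of side $2^\ell$. Its *parts* are its $4^h$ subcells of level $\ell-h$. Cells of level $\ell_0$ are *base cells*. Their parts are *atoms*, of side $\sigma=2^{\ell_0-h}\le1/4$. The *home* of sensor $i$ is the cell of level $\ell_i$ that contains $s_i$.

A *plan* assigns some sensors to atoms. The atom of sensor $i$ must lie in a part of its home that contains a point within distance $d_i$ of $s_i$. For each atom, at most four of its sensors are placed within distance $2\sigma$ of its centre. All other sensors stay where they are. The *value* of the plan counts, in each base cell, the targets covered by the sensors placed for that cell's atoms.

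> **Algorithm 4: MTCLM_RELAXED($\varepsilon$).**
>
> 1. For each shift, compute a plan of maximum value.
> 2. Return the best of these $K$ plans.

**Theorem 4.** *For fixed $\varepsilon$, Algorithm 4 can be implemented in deterministic polynomial time. It moves sensor $i$ by at most $d_i+\varepsilon\max\{d_i,r\}$ and covers at least $(1-\varepsilon)\mathrm{OPT}$ targets, where $\mathrm{OPT}$ refers to the original limits.*

**Proof.** *Distance.* In any plan, sensor $i$ travels at most

$$
d_i+(\sqrt2+2)2^{\ell_i-h}\le d_i+16KD_i2^{-h}\le d_i+\varepsilon D_i.
$$

*Coverage.* Since $K$ is odd, the $K$ offsets are distinct multiples of $2^\ell/K$ modulo $2^\ell$. A set of diameter less than $2^\ell/K$ is therefore cut at level $\ell$ for at most two shifts.

Call sensor $i$ *good* if its disk of reachable positions lies in its home and its optimal sensing disk lies in one base cell. Each sensor fails to be good for at most four shifts. So for some shift, the sets $C_i$ of the good sensors contain at least $(1-4/K)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$ targets.

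For that shift, assign each good sensor to the atom containing its optimal position. If an atom receives at most four sensors, use their optimal positions. Otherwise, place four of them at offsets $(\pm2\sigma,0)$ and $(0,\pm2\sigma)$ from the centre of the atom. A point covered from within the atom is at distance $\rho\le1+\sigma/\sqrt2$ from the centre. Its squared distance to the nearest of the four sensors is at most

$$
\rho^2-2\sqrt2\,\sigma\rho+4\sigma^2\le\max\Big\{4\sigma^2,\ 1-\sqrt2\,\sigma+\tfrac52\sigma^2\Big\}\le1,
$$

by convexity in $\rho$. No target is lost, and the plan has value at least $(1-\varepsilon)\mathrm{OPT}$.

*Running time.* Let $Z$ be a cell of level between $\ell_0$ and $\ell^*$. Let $n$ be a vector that gives, for each part of $Z$, the number of sensors sent there from homes strictly containing $Z$. Each such sensor may use any atom of its part. The best value $V(Z,n)$ attainable inside $Z$ therefore depends on these sensors only through $n$.

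To compute $V(Z,n)$, enumerate the vectors $n'$ of counts that the sensors with home $Z$ can send to its parts. Each vector is checked by bipartite matching.

- If $Z$ is not a base cell, enumerate the ways to divide each entry of $n+n'$ among the four subcells of that part. These subcells are the parts of the children of $Z$, so we add the four corresponding values of $V$.
- If $Z$ is a base cell, at most $4^{h+1}$ sensors are to be placed. Each has $O(N^2)$ relevant positions, as in Section 3.1, and we try all combinations.

All vectors have constant dimension, and entries above $M$ are not needed. Cells without targets have value zero, so at most $N$ cells per level are processed. The number of levels is polynomial in the input length. The best plan has value $\sum_ZV(Z,0)$, summed over the cells of level $\ell^*$. $\square$

## 5. Discussion

We have shown that MTCLM can be approximated strictly better than $1-1/e$ on all instances, although its natural relaxation has exactly that gap. The results are worst-case guarantees. We have run no simulations, and Algorithm 2 solves many more linear programs than the randomized algorithm of [1].

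The proof of Theorem 2 does not use the shape of the reachable regions. It applies whenever each sensor has an explicit list of allowed positions, for example when obstacles restrict movement but not sensing.

The theorem also extends to targets with nonnegative weights. Discard the unreachable targets, and let $w\le\mathrm{OPT}$ be the largest remaining weight, which we may assume is positive. Round all weights down to multiples of $10^{-6}w/N$, and treat the multiples as coincident targets. This loses at most $10^{-6}\,\mathrm{OPT}$, and $0.632601(1-10^{-6})>0.6326$.

We have not determined the best possible ratio. In particular, we leave open whether $2/3-\varepsilon$ can be reached in polynomial time without the density assumption of Theorem 3.
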